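# A Short Convergence Proof for Dynamic Programming with Shape-Preserving Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judd and Solnick (1994) showed that shape-preserving value function iteration comes arbitrarily close to the true value function when the mesh is fine and the number of iterations is large. Their theorem concerns discounted problems on an interval in which the value function is smooth and monotone, and in which maximization and interpolation both preserve monotonicity. We prove it, for any initial guess that is monotone in the same direction, by one estimate that uses no auxiliary operators or fixed points. The estimate gives an explicit error bound and needs only continuity in place of smoothness.

A computer solves a dynamic programming problem with a continuous state by alternating between maximization at finitely many nodes and interpolation between them. Discounting makes the first step shrink errors, but the second can enlarge them. Judd and Solnick (1994) proposed to control the second step with shape-preserving splines such as those of Schumaker (1983); see also Cai and Judd (2013). Their main result, Theorem 11, is the convergence statement above. They prove it by trapping the spline iterates between the iterates of two step-function schemes.

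Much of the later theory assumes that the approximation step averages with fixed weights or, more generally, is nonexpansive. This is the approach of Gordon (1995), Tsitsiklis and Van Roy (1996), Stachurski (2008), and Li and Bertsekas (2025). It gives short proofs, but it does not cover Schumaker's spline, as we check below.

Schemes without this property have been studied for Hamilton–Jacobi equations. Debrabant and Jakobsen (2013) write monotonicity-preserving interpolants as averages with data-dependent weights. Reisinger and Forsyth (2016) obtain convergence for interpolants that stay between neighboring nodal values, and Bokanowski et al. (2015) treat value iteration for nearly monotone schemes. The work closest to ours is Warin (2013, Theorem 1). He turns the same betweenness property into a recursion for the maximum error of a finite-horizon scheme with Lipschitz coefficients.

Neither betweenness nor the use of an error recursion is therefore new. Our simplification lies in what is compared. We compare the computed and true Bellman expressions only at the nodes, and we move off the nodes using only the true value function. This removes the step-function schemes of Judd and Solnick, and also the estimates on payoffs and transitions in Warin's argument.

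We first state the problem and a simple example. We then prove the theorem and compare the proof with earlier ones. We end with examples that mark the limits of the result.

## 1. Discounted Problems

The state space is $X=[a,b]$ and the discount factor is $\beta\in(0,1)$. In state $x$ the controller picks $u$ from a nonempty set $D(x)$, receives $v(u,x)$, and moves to a random state $x^+\in X$. For a bounded Borel function $W$, let

$$(TW)(x)=\sup_{u\in D(x)}\Big\{v(u,x)+\beta E\{W(x^+)\mid x,u\}\Big\}.$$

As usual, the value function $V$ is taken to be a bounded Borel solution of $V=TV$. We write $\|\cdot\|$ for the supremum norm on $X$.

Replacing $W$ by $V$ changes the expression in braces by at most $\beta\|W-V\|$ for every $u$, so it changes the supremum by no more. Hence

$$|(TW)(x)-V(x)|\le\beta\|W-V\|,\qquad x\in X. \tag{1}$$

Throughout, *increasing* means nondecreasing. An increasing function on $X$ is bounded and Borel. We say that $T$ *preserves monotonicity* if $TW$ is increasing whenever $W$ is. Decreasing problems reduce to increasing ones by the substitution $x\mapsto -x$.

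## 2. A Simple Example

Let $X=[0,1]$ and suppose there is only one control. The payoff is $x$, and the next state is always a fixed point $p$ of $X$. Then

$$(TW)(x)=x+\beta W(p),\qquad V(x)=x+\frac{\beta p}{1-\beta}. \tag{2}$$

The value function is increasing and affine, and $T$ preserves monotonicity. An interpolation error made at $p$ returns in every later iteration, so this problem will serve to test our bound.

## 3. Shape-Preserving Value Function Iteration

**3.1. Approximation Methods.** Fix nodes $a=x_0<x_1<\dots<x_m=b$. The intervals $[x_i,x_{i+1}]$ are the *cells*, and the greatest cell length $h$ is the mesh size.

**Definition 1.** *An interpolation scheme $A$ assigns to a function $f$ a function $Af$ on $X$ that equals $f$ at the nodes. It is shape-preserving if $Af$ is increasing whenever $f$ is increasing.*

The scheme may be nonlinear, and it may use slopes as well as levels. If it uses slopes, we take for granted that they are available along the iteration. It may preserve other features, such as concavity, but we do not require this. As in Judd and Solnick's theorem, shape preservation is a hypothesis on the scheme.

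The computed iterates are

$$V_{n+1}=SV_n\equiv A(TV_n).$$

**3.2. Convergence of the Iterates.** The next theorem contains Judd and Solnick's Theorem 11. The initial guess may be $V$ itself, as in their statement, or any other increasing function.

**Theorem 2.** *Suppose that $V$ and $V_0$ are increasing, $T$ preserves monotonicity, and $A$ is shape-preserving. Let $\Delta=\max_i\,[V(x_{i+1})-V(x_i)]$. Then for all $n\ge 0$,*

$$\|S^nV_0-V\|\le\beta^n\|V_0-V\|+\frac{1-\beta^n}{1-\beta}\,\Delta. \tag{3}$$

*Suppose also that $V$ is continuous, as it is if it has a bounded second derivative. Then for each $\epsilon>0$ there are $h_0>0$ and $N$ such that $\|S^nV_0-V\|<\epsilon$ whenever $h\le h_0$ and $n\ge N$.*

**Proof.** Every $V_n$ is increasing, since $V_0$ is and both $T$ and $A$ keep this property. Put $e_n=\|V_n-V\|$. At the nodes $V_{n+1}$ equals $TV_n$, so by (1) it is within $\beta e_n$ of $V$ there. Thus, for $x$ in a cell $[y,z]$,

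$$\begin{aligned}
V_{n+1}(x)&\le V_{n+1}(z)\le V(z)+\beta e_n\le V(x)+\Delta+\beta e_n,\\
V_{n+1}(x)&\ge V_{n+1}(y)\ge V(y)-\beta e_n\ge V(x)-\Delta-\beta e_n.
\end{aligned}$$

Hence $e_{n+1}\le\beta e_n+\Delta$, which iterates to (3). If $V$ is continuous on $[a,b]$, it is uniformly continuous, so $\Delta\to0$ as $h\to0$. Both terms in (3) are then small for small $h$ and large $n$. ■

**3.3. Error Bounds.** Under Judd and Solnick's smoothness assumption, $L=\|V'\|$ is finite and $\Delta\le Lh$. The limiting error is then at most $Lh/(1-\beta)$, whichever shape-preserving scheme is used. Their closing estimate on successive iterates also has an immediate counterpart. Since $\|V_{n+1}-V_n\|\le e_{n+1}+e_n$,

$$\limsup_{n\to\infty}\|SV_n-V_n\|\le\frac{2\Delta}{1-\beta}.$$

The same proof covers several state variables and, for suitable schemes, problems that are not monotone.

**Theorem 3.** *The bound (3) also holds in each of the following cases.*

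*(i) $X$ is a compact box in $\mathbb R^d$ with a product mesh, and $V$ and the iterates are Borel. The assumptions of the first sentence of Theorem 2 hold, with "increasing" meaning increasing in each coordinate. Here $\Delta$ is the largest rise of $V$ from the lowest to the highest corner of a cell.*

*(ii) $X=[a,b]$, the iterates are bounded and Borel, and on each cell $Af$ lies between the values of $f$ at the two endpoints. No monotonicity is assumed of $V$, $V_0$ or $T$. Here $\Delta$ is the largest oscillation of $V$ on a cell.*

**Proof.** For (i), repeat the proof of Theorem 2 with $y$ and $z$ the lowest and highest corners of a cell containing $x$. For (ii), let $x$ lie in the cell $[y,z]$. By (1), both $(TV_n)(y)$ and $(TV_n)(z)$ are within $\beta e_n+\Delta$ of $V(x)$. So is $V_{n+1}(x)$, which lies between them. In both cases $e_{n+1}\le\beta e_n+\Delta$. ■

**3.4. Comparison with Earlier Proofs.** Judd and Solnick introduce upper and lower step-function operators and then proceed in four steps:

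1. Both operators are contractions.
2. The spline iterates remain increasing.
3. The spline iterates lie between the two step-function sequences, by an induction that uses order preservation by $T$.
4. The two auxiliary fixed points approach $V$ as the mesh is refined.

For the last step they invoke a uniform bound on the derivatives of the iterates. An aggregation bound like that of Tsitsiklis and Van Roy, which has the same form $\Delta/(1-\beta)$ as ours, could replace this assumption but would leave the other steps in place. Our proof keeps only the second step, as its first sentence. It does not use order preservation by $T$, and it applies to any operator that satisfies (1) and preserves monotonicity.

The textbook analysis of approximate value iteration (Bertsekas, 2022, Section 2.3.1) starts from a bound on $\|A(TV_n)-TV_n\|$ that is uniform in $n$. Supplying that bound requires control of the functions $TV_n$ between the nodes. Our estimate never involves $TV_n$ away from the nodes.

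Warin compares the computed Bellman expression at a node with the exact one at a different state $x$. He must then estimate, control by control, how payoffs and transitions change between the two states, and this is where he uses Lipschitz coefficients. Passing through $V(y)$ and $V(z)$ makes those estimates unnecessary. It also lets the constraint set $D(x)$ vary with the state without further argument.

## 4. Examples

**4.1. Smooth Schemes Are Not Nonexpansive.** If $\|Af-Ag\|\le\|f-g\|$ for all $f$ and $g$, then $S$ is a contraction and the usual fixed-point argument is about as short as ours. That argument cannot give Theorem 2. The conflict between smooth interpolation and monotone schemes is familiar in numerical analysis, and we record a version suited to our setting.

**Theorem 4.** *Suppose the mesh has an interior node. Let $A$ use only nodal levels, reproduce affine functions, and always return a differentiable function. Then $A$ is not nonexpansive, even on increasing concave functions.*

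**Proof.** Suppose it is. Let $c$ be an interior node, $f(x)=\min\{x-c,0\}$, and $K=b-a$. Let $\ell$ be either of the functions $x-c$ and $0$. Since $0\le\ell-f\le K$, we have $\|f-(\ell-K)\|\le K$, and so

$$Af\le A(\ell-K)+K=\ell.$$

Thus $Af\le f$, with equality at $c$. The difference quotients of $Af$ at $c$ are therefore at least $1$ on the left and at most $0$ on the right. This contradicts differentiability. ■

Schumaker's spline with estimated slopes satisfies these assumptions. It is $C^1$, and on affine data every estimated slope equals the common secant slope, so the spline is the line itself.

**4.2. Sharpness and Cycles.** Consider problem (2) on a uniform mesh, with $0<p<h$. Here $\Delta=h$. Given a function $\theta:\mathbb R\to[0,1]$, let $Af$ be the piecewise linear function through the nodal values of $f$ and through one extra point,

$$(Af)(p)=f(0)+\theta(f(0))\,[f(h)-f(0)].$$

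This scheme satisfies Definition 1. The numbers $w_n=V_n(p)$ obey

$$w_{n+1}=\beta w_n+h\,\theta(\beta w_n).$$

First take $\theta\equiv1$ and $V_0=V$. Since $V(p)=p+\beta V(p)$, induction gives

$$V_n(p)-V(p)=\frac{1-\beta^n}{1-\beta}\,(h-p).$$

As $p\to0$ this approaches the right side of (3). The coefficient of $\Delta$ therefore cannot be reduced under the hypotheses of Theorem 2.

Next take $\beta=1/2$, a continuous $\theta$ with $\theta(h/3)=1$ and $\theta(2h/3)=0$, and $V_0\equiv 2h/3$. Then $w_n$ alternates between $2h/3$ and $4h/3$. So $S$ need not be a contraction, and its iterates need not have a limit on a fixed mesh, however fine.

These two schemes are artificial and do not preserve concavity. They show what monotonicity preservation alone can guarantee, and particular splines may do much better.

## 5. Conclusions

In a discounted monotone problem, one shape-preserving iteration turns an error $e$ into an error of at most $\beta e+\Delta$, where $\Delta$ is the largest rise of the true value function across a cell. This inequality is enough to prove Judd and Solnick's convergence theorem.
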